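# Second-Order Optimality Conditions for Variable Programming without the Curvature of the Selectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variable program minimizes the largest of those functions $f_i$ whose selectors $q_i$ are maximal. For $f_i\in C^2$ and $q_i\in C^{1,\alpha}$ with $\alpha>1/2$, we prove a second-order necessary condition that uses no derivatives other than $\nabla f_i$, $\nabla^2f_i$ and $\nabla q_i$. Its multipliers are balanced flows between the gradients of the selectors. For $1/2<\alpha<1$ it is the strongest possible condition in these data: whenever it holds, the point is a strict local minimizer of a problem with the same data. It can fail at a minimizer when $\alpha=1/2$. A version for $C^3$ selectors with a common gradient can exclude points that satisfy the second-order Fritz John conditions. We also give a sufficient condition for problems with a continuous objective, and we treat inequality constraints.

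*Mathematics subject classification:* 90C30, 90C46, 90C47.

*Key words:* Variable programming, Second-order optimality condition, Balanced multiplier, Hölder continuous gradient.

## 1. Introduction

Let $K=\{1,\dots,k\}$. The unconstrained variable programming problem (VPI) is

$$\min_{x\in R^n}\ \varphi(x),\qquad \varphi(x)=\max_{i\in I(x)}f_i(x),\tag{1.1}$$

where

$$I(x)=\{i\in K \mid q_i(x)=\max_{l\in K}q_l(x)\}.\tag{1.2}$$

The constrained problem (VPII) is

$$\min\ \varphi(x)\qquad \text{s.t.}\quad c_j(x)\le0,\quad j=1,\dots,p.\tag{1.3}$$

We call the $q_i$ *selectors*. Throughout, the $f_i$ and $c_j$ are twice continuously differentiable and the $q_i$ are continuous.

The model and its first-order theory are due to Jiao et al. [9]. Wang and Wang [14] stated second-order conditions of the kind that Polak and Qi [12] gave for minimax problems. Their conditions contain no second derivatives of the selectors, but they inspect $I(x)$ only along rays.

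For $C^2$ selectors the problem splits into finitely many nonlinear programs. The Fritz John conditions of Ben-Tal [2] and Ioffe [8], and the disjunctive theory in [3,5], then apply. These involve $\nabla^2q_i$. Penot's conditions [11] allow arbitrary sets, but require their second-order tangent sets. Continuous piecewise $C^2$ functions are treated in [4,10].

In this paper we determine the strongest second-order necessary condition that does not use the curvature of the selectors.

- Theorem 2.1 proves the condition for $C^{1,\alpha}$ selectors with $\alpha>1/2$. Theorem 2.2 shows that it cannot be strengthened for $1/2<\alpha<1$.
- Example 2.1 shows that some smoothness beyond the continuity assumed in [14] is needed, and that $C^{1,1/2}$ is not enough.
- Theorem 2.1 also covers $C^3$ selectors with a common gradient, using only derivatives of order at most two. By Example 3.1, this version follows from no necessary condition in those derivatives that is valid for all $C^2$ problems.
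- Theorem 2.3 is a sufficient condition for $C^1$ selectors with distinct gradients and a continuous objective. It replaces [14, Theorem 2.3], which does not hold as stated.

Three ideas are borrowed. Linearizing degenerate functions along a direction goes back to 2-regularity theory [1]. Stationary vectors of Markov chains are used to combine dual inequalities in [6]. The argument with closed classes in Lemma 1.2 comes from average-reward Markov decision processes [13].

Fix a point $x^*$. By continuity, $I(x)\subseteq I(x^*)$ for $x$ near $x^*$. Put

$$R(x^*)=\{i\in I(x^*)\mid f_i(x^*)=\varphi(x^*)\},\qquad b_i=\nabla f_i(x^*),\qquad Q_h(\mu)=\sum_i\mu_i\,h^T\nabla^2f_i(x^*)h .$$

For an integer $m\ge1$ we use the following assumption.

**(A$_m$)** For $i\in I(x^*)$ and small $z$,

$$q_i(x^*+z)=q_0(z)+p_i(z)+r_i(z),\qquad r_i(0)=0,\qquad \nabla r_i(z)=o(\|z\|^{m-1/2}).\tag{1.4}$$

Here $q_0$ does not depend on $i$, $p_i$ is a homogeneous polynomial of degree $m$, and $r_i\in C^1$.

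Assumption (A$_1$) holds if $q_i\in C^{1,\alpha}$ with $\alpha>1/2$. More generally, (A$_m$) holds if the $q_i$, $i\in I(x^*)$, belong to $C^{m,\alpha}$ with $\alpha>1/2$ and have the same derivatives of order less than $m$ at $x^*$.

Given $h\ne0$, let $a_i=\nabla p_i(h)$, so that $a_i^Th=mp_i(h)$. For $m=1$ we take $a_i=\nabla q_i(x^*)$, and the definitions below then need only differentiability at $x^*$. Let

$$V(h)=\{a_i\mid i\in I(x^*),\ a_i^Th=\max_{l\in I(x^*)}a_l^Th\},\qquad R_a=\{i\in R(x^*)\mid a_i=a\},\tag{1.5}$$

$$U(h)=\{a\in V(h)\mid b_i^Th\le0\ \text{ for all } i\in R_a\}.\tag{1.6}$$

The elements of $V(h)$ are called *states*, and those of $U(h)$ are called *critical*. Indices with the same vector $a_i$ belong to one state.

A *multiplier at the state $a$* is a nonzero pair of nonnegative vectors $\mu^a=(\mu_i)_{i\in R_a}$ and $w^a=(w_{av})_{v\in V(h)\setminus\{a\}}$ such that

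$$\sum_{i\in R_a}\mu_ib_i=\sum_vw_{av}(a-v).\tag{1.7}$$

We write $a\to v$ if some multiplier at $a$ has $w_{av}>0$. A set $S\subseteq U(h)$ is *closed* if $a\in S$ and $a\to v$ imply $v\in S$.

A *flow* on $S\subseteq V(h)$ consists of numbers $\mu_i\ge0$ $(i\in R_a,\ a\in S)$ and $w_{av}\ge0$ $(a,v\in S,\ a\ne v)$ that satisfy (1.7) and

$$\sum_vw_{av}=\sum_vw_{va}\tag{1.8}$$

for every $a\in S$. Let $|\cdot|$ denote the sum of the entries of a nonnegative vector. The set $\Lambda(S)$ of *balanced multipliers* consists of the vectors $\mu$ with $|\mu|=1$ that occur in a flow on $S$. Our condition is

$$\textbf{M}(h):\quad\text{every nonempty closed set } S\subseteq U(h) \text{ admits } \mu\in\Lambda(S) \text{ with } Q_h(\mu)\ge0 .\tag{1.9}$$

**Lemma 1.1.** *Let $S\subseteq V(h)$ be nonempty.*

(i) *Suppose that each $a\in S$ has a multiplier with $w_{av}=0$ for $v\notin S$. Then there are $\pi_a\ge0$, not all zero, such that $(\pi_a\mu^a,\pi_aw^a)_{a\in S}$ is a flow on $S$.*

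(ii) *Every flow satisfies $\sum_{a,v}w_{av}(s_a-s_v)=0$ for all numbers $s_a$, and $\sum_i\mu_ib_i=0$.*

(iii) *Every nonzero flow has $\mu\ne0$.*

*Proof.* For (i), let $\pi$ be a stationary distribution of the finite Markov chain with transition rates $w_{av}$.

The first identity in (ii) follows from (1.8). Applying it to the coordinates of the states and using (1.7) gives the second.

For (iii), suppose that $\mu=0$, and let $T=\{a\mid w^a\ne0\}$. By (1.8), $w_{av}>0$ implies $v\in T$. Choose $a\in T$ of largest Euclidean norm. Then $a^T(a-v)>0$ for all $v\in T\setminus\{a\}$. Multiplying (1.7) by $a^T$ gives $w^a=0$, a contradiction. □

**Lemma 1.2.** *Suppose that* M$(h)$ *holds, and let $\epsilon>0$. Then there are multipliers $(\mu^a,w^a)$ at the critical states and numbers $s_v$, $v\in V(h)$, such that*

$$\sum_vw_{av}(s_a-s_v)<\tfrac12Q_h(\mu^a)+\epsilon|\mu^a|,\qquad a\in U(h).\tag{1.10}$$

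*Proof.* Every critical state $a$ has a multiplier. Otherwise $\{a\}$ would be closed and $\Lambda(\{a\})$ would be empty.

The minimal nonempty closed sets are pairwise disjoint. On each such set $S$, choose a flow with $|\mu|=1$ and $Q_h(\mu)\ge0$. By (1.8), every arc of positive weight lies on a cycle of such arcs. Hence $S$ splits into strongly connected components, possibly single states, with no arcs of positive weight between them.

One component $S'$ has $|\mu^{S'}|>0$ and $Q_h(\mu^{S'})\ge0$, where $\mu^{S'}$ is the part of $\mu$ belonging to $S'$. At the states of $S'$ we use the multipliers given by this flow. At every remaining critical state $a$ we use a multiplier with $w_{av}>0$ for all $v$ such that $a\to v$. It exists because a sum of multipliers is a multiplier.

Suppose that (1.10) has no solution $s$. By Motzkin's theorem, there is a nonzero vector $\pi\ge0$, supported in $U(h)$, such that the numbers $\pi_aw_{av}$ satisfy (1.8) on $V(h)$ and

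$$\sum_a\pi_a\big(\tfrac12Q_h(\mu^a)+\epsilon|\mu^a|\big)\le0 .\tag{1.11}$$

As above, the support of $\pi$ splits into strongly connected sets $C$ that no chosen arc leaves.

If such a set $C$ met none of the sets $S'$, it would be closed. It would then contain a minimal closed set, and hence some $S'$, which is impossible. So $C$ meets some $S'$, and therefore $C=S'$.

On $S'$ the chain is irreducible and the constant vector is stationary, so $\pi$ is constant there. Every $C$ thus makes a positive contribution to (1.11), a contradiction. □

## 2. Optimality Conditions for Unconstrained Variable Programming

In the proofs we assume that $x^*=0$ and $\varphi(x^*)=0$.

**Theorem 2.1.** *Let $x^*$ be a local minimizer of (VPI), and let* (A$_m$) *hold for some $m\ge1$. Then* M$(h)$ *holds for every $h\ne0$.*

*Proof.* Fix $h\ne0$ and a nonempty closed set $S\subseteq U(h)$. For $t>0$, put

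$$\rho_i(t)=t^{1-m}r_i(th),\qquad \rho_a(t)=\max\{\rho_i(t)\mid i\in I(x^*),\ a_i=a\}.$$

By (1.4), these quantities are $o(t^{3/2})$.

Let $x=th+y$ with $y=o(t^{3/2})$. Then

$$t^{1-m}p_i(x)=tp_i(h)+a_i^Ty+O(\|y\|^2/t),\qquad t^{1-m}\big(r_i(x)-r_i(th)\big)=o(t^{1/2})\|y\| .$$

Hence

$$t^{1-m}\big(q_i(x)-q_0(x)\big)=tp_i(h)+a_i^Ty+\rho_i(t)+o(t^2),\qquad i\in I(x^*).\tag{2.1}$$

Fix $\epsilon>0$ and $a\in S$. We claim that for all small $t>0$ the following linear system in $y$ has no solution:

$$\begin{aligned}(a-v)^Ty+\rho_a(t)-\rho_v(t)&\ge\epsilon t^2, && v\in V(h)\setminus\{a\},\\ b_i^Ty+\tfrac12t^2h^T\nabla^2f_i(0)h&\le-\epsilon t^2, && i\in R_a,\ b_i^Th=0 .\end{aligned}\tag{2.2}$$

Suppose that it is solvable along a sequence $t\to0$. By Hoffman's bound [7], a solvable system $Gy\le g$ has a solution with $\|y\|\le C\|g\|$, where $C$ depends only on $G$. The matrix in (2.2) does not depend on $t$, so we may take $y=o(t^{3/2})$.

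Let $x=th+y$. By (2.1) and the first line of (2.2), every $i\in I(x)$ has $a_i=a$ when $t$ is small. For such an index $i$ there are three cases, since $a$ is critical.

- If $i\notin R(x^*)$, then $f_i(x)<0$ by continuity.
- If $i\in R_a$ and $b_i^Th<0$, then $f_i(x)=tb_i^Th+o(t)<0$.
- If $i\in R_a$ and $b_i^Th=0$, then $f_i(x)\le-\epsilon t^2+o(t^2)<0$ by the second line of (2.2).

Thus $\varphi(x)<0$, which contradicts local minimality. This proves the claim.

Choose $t$ so small that the claim holds for all $a\in S$. Farkas' lemma gives a multiplier at each $a\in S$ such that

$$\sum_vw_{av}\big(\rho_a(t)-\rho_v(t)\big)<t^2\Big(\tfrac12Q_h(\mu^a)+\epsilon|\mu^a|+\epsilon|w^a|\Big).\tag{2.3}$$

Since $S$ is closed, $w_{av}=0$ for $v\notin S$. Multiply (2.3) by the weights $\pi_a$ of Lemma 1.1(i) and add. The left side vanishes by Lemma 1.1(ii). After scaling, we obtain a flow on $S$ with

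$$|\mu|+|w|=1,\qquad Q_h(\mu)>-2\epsilon .$$

Letting $\epsilon\to0$ along a subsequence gives a nonzero flow on $S$ with $Q_h(\mu)\ge0$. By Lemma 1.1(iii), $\mu\ne0$, and $\mu/|\mu|$ is the required element of $\Lambda(S)$. □

**Theorem 2.2.** *Let the $q_i$ be differentiable at $x^*$, and suppose that* M$(h)$*, with $a_i=\nabla q_i(x^*)$, holds for every $h\ne0$. Then there are functions $\omega$ and $\tilde q_i$ near $x^*$ with the following properties.*

(i) *$\omega\in C^2$, and $\omega$, $\nabla\omega$ and $\nabla^2\omega$ vanish at $x^*$.*

(ii) *$\tilde q_i\in C^{1,\alpha}$ for all $\alpha<1$, and $\tilde q_i$ has the same value and gradient as $q_i$ at $x^*$.*

(iii) *$x^*$ is a strict local minimizer of (VPI) with the data $f_i+\omega$ and $\tilde q_i$.*

*Proof.* Let $V=\{a_i\mid i\in I(x^*)\}$ and $F_a=\max_{i\in R_a}f_i$, with $F_a=-\infty$ if $R_a$ is empty. Call a vector $s\in R^V$ *$(\epsilon,\eta)$-admissible at $x\ne0$* if $F_a(x)\ge-\epsilon\|x\|^2$ for every $a\in V$ that satisfies

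$$(a-v)^Tx+(s_a-s_v+\eta)\|x\|^2\ge0\qquad\text{for all } v\in V.\tag{2.4}$$

We use three properties of this notion.

(a) Adding the same number to all coordinates of $s$ preserves admissibility.

(b) Let $s$ be the coordinatewise maximum of finitely many vectors $s^l$. Suppose that every $s^l$ that attains this maximum in some coordinate is $(\epsilon,\eta)$-admissible. Then so is $s$. Indeed, if (2.4) holds for $s$ and $s_a=s_a^l$, then it holds for $s^l$.

(c) Changing each coordinate of an $(\epsilon,\eta)$-admissible vector by at most $\eta/4$ gives an $(\epsilon,\eta/2)$-admissible vector.

*Step 1: one direction.* Fix $\epsilon>0$ and a unit vector $h$. Take the multipliers and the vector $s$ from Lemma 1.2, and put $s_v=0$ for $v\notin V(h)$. Choose $\delta>0$ smaller than every difference between the two sides of (1.10). Choose $\eta>0$ with $\eta|w^a|\le\delta/2$ for all $a\in U(h)$.

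Let $\|x\|$ be small, let $x/\|x\|$ be close to $h$, and let $a$ satisfy (2.4). Then $a\in V(h)$. If $a$ is not critical, then $F_a(x)>0$. If $a$ is critical, then Taylor's formula, (1.7), (2.4) and (1.10) give

$$\begin{aligned}\sum_{i\in R_a}\mu_if_i(x)&=\sum_vw_{av}(a-v)^Tx+\big(\tfrac12Q_h(\mu^a)+o(1)\big)\|x\|^2\\&\ge\big(\delta/2-\epsilon|\mu^a|+o(1)\big)\|x\|^2>-\epsilon|\mu^a|\,\|x\|^2 .\end{aligned}$$

Here $o(1)$ refers to $x\to0$ and $x/\|x\|\to h$. It follows that $\mu^a\ne0$ and $F_a(x)>-\epsilon\|x\|^2$. So $s$ is $(\epsilon,\eta)$-admissible at all small $x$ whose direction lies in a neighborhood of $h$.

*Step 2: all directions.* Cover the unit sphere by finitely many such neighborhoods $O_l$, with corresponding vectors $s^l$. Take continuous functions $\chi_l$ from the sphere to $[0,1]$ such that $\chi_l=0$ outside $O_l$ and $\max_l\chi_l=1$. For $P>2\max_l\|s^l\|_\infty$, put

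$$\sigma_a(\theta)=\max_l\big\{s^l_a-P(1-\chi_l(\theta))\big\}.$$

An index $l$ with $\theta\notin O_l$ cannot attain this maximum. By (a) and (b), there is $\eta>0$ such that $\sigma(x/\|x\|)$ is $(\epsilon,\eta)$-admissible at all small $x\ne0$. By (c), after halving $\eta$ we may replace $\sigma$ by a smooth map.

*Step 3: passage to $\epsilon=0$.* For $l\ge1$, let $\sigma^l$ be the smooth map obtained for $\epsilon=2^{-l}$. Take a continuous function $\chi:R\to[0,1]$ with $\chi(\tau)=0$ for $\tau\le0.6$ and $\chi(\tau)=1$ for $\tau\ge0.9$. For large $P_l$, the map with coordinates

$$\max\big\{\sigma_a^l(\theta)-P_l(1-\chi(\tau)),\ \sigma_a^{l+1}(\theta)-P_l\chi(\tau)\big\}$$

equals $\sigma^{l+1}$ for $\tau\le0.6$ and $\sigma^l$ for $\tau\ge0.9$. Approximate it uniformly by a smooth map $T^l(\theta,\tau)$ that agrees with it for $\tau\notin(1/2,1)$. By (a)–(c), we can arrange that $T^l(x/\|x\|,\tau)$ is $(2^{-l},0)$-admissible for all $\tau$ and all $0<\|x\|\le\delta_l$, where $\delta_l>0$.

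Choose radii $d_l\le\delta_l$ with $d_{l+1}<d_l/2$. Define $u_a(0)=0$ and

$$u_a(x)=\|x\|^2\,T_a^l\big(x/\|x\|,\ \|x\|/d_l\big),\qquad d_{l+1}\le\|x\|\le d_l .$$

The function $u_a$ is smooth away from $0$. By scaling, $|u_a|/\|x\|^2$, $\|\nabla u_a\|/\|x\|$ and $\|\nabla^2u_a\|$ are bounded on the $l$-th shell by a constant $C_l$ that does not depend on the radii. Taking also $d_l\le e^{-C_l}$, we bound all three by $\log(1/\|x\|)$. Hence $u_a\in C^{1,\alpha}$ for every $\alpha<1$, and $\nabla u_a(0)=0$.

Put

$$\tilde q_i(x)=q_i(0)+a_i^Tx+u_{a_i}(x),\qquad i\in I(x^*),$$

and let the other $\tilde q_i$ be the linearizations of the $q_i$ at $0$. Indices in $I(x^*)$ with the same gradient have identical selectors. Admissibility therefore shows that, near $0$, the objective formed from $f_i$ and $\tilde q_i$ is at least $-2^{-l}\|x\|^2$ on the $l$-th shell.

Finally, take a smooth function $\chi_0\ge0$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Set

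$$\omega(x)=\|x\|^2\sum_{l\ge1}2^{1-l}\chi_0(\|x\|/d_{l+1}).$$

The series converges in $C^2$ near $0$, and each term vanishes near $0$. This proves (i). On the $l$-th shell, $\omega(x)\ge2^{1-l}\|x\|^2$, which proves (iii). □

**Corollary 2.1.** *Let $1/2<\alpha<1$, and prescribe $f_i(x^*)$, $\nabla f_i(x^*)$, $\nabla^2f_i(x^*)$, $q_i(x^*)$ and $\nabla q_i(x^*)$. There is a problem (VPI) with these data, with $f_i\in C^2$ and $q_i\in C^{1,\alpha}$, that has a local minimizer at $x^*$ if and only if* M$(h)$ *holds for all $h\ne0$.*

*Proof.* Necessity is Theorem 2.1 with $m=1$. For sufficiency, apply Theorem 2.2 to the Taylor polynomials defined by the data. □

**Theorem 2.3.** *Let $q_i\in C^1$ and $a_i=\nabla q_i(x^*)$. Suppose that the $a_i$, $i\in I(x^*)$, are distinct or, more generally, that $q_i=q_j$ near $x^*$ whenever $i,j\in I(x^*)$ and $a_i=a_j$. Assume that $\varphi$ is continuous in a neighborhood of $x^*$ and that*

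$$\liminf_{x\to x^*}\frac{\varphi(x)-\varphi(x^*)}{\|x-x^*\|}\ge0 .\tag{2.5}$$

*If*

$$Q_h(\mu)>0\qquad\text{for all } h\ne0 \text{ and all } \mu\in\Lambda(V(h)),\tag{2.6}$$

*then there is $\gamma>0$ such that, for $x$ near $x^*$,*

$$\varphi(x)\ge\varphi(x^*)+\gamma\|x-x^*\|^2 .\tag{2.7}$$

*Conversely, (2.7) implies (2.6) if the vectors $a_i$, $i\in I(x^*)$, are affinely independent.*

*Proof.* Suppose that (2.7) fails for every $\gamma>0$. By continuity there are $t_\nu\to0$ and minimizers $x_\nu$ of $\varphi$ on the spheres $\|x\|=t_\nu$ with $\varphi(x_\nu)<t_\nu^2/\nu$. Pass to a subsequence along which $x_\nu/t_\nu\to h$ and the sets

$$T=\{a_i\mid i\in I(x_\nu)\},\qquad R_0=\{i\in I(x_\nu)\mid f_i(x_\nu)=\varphi(x_\nu)\}$$

are constant. Then $T\subseteq V(h)$ and $R_0\subseteq R(x^*)$. By (2.5), $\varphi(x_\nu)/t_\nu\to0$, so $b_i^Th=0$ for $i\in R_0$.

Write $q_a$ for the common selector of the state $a$. For $a\in T$, no vector $d\perp x_\nu$ satisfies

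$$\nabla(q_a-q_v)(x_\nu)^Td>0\quad(v\in T\setminus\{a\}),\qquad \nabla f_i(x_\nu)^Td<0\quad(i\in R_0\cap R_a).$$

Otherwise, moving along the sphere in the direction $d$ would leave only the state $a$ active and would decrease $\varphi$.

Apply Gordan's theorem to this system, normalize the multipliers, and pass to a further subsequence. In the limit we obtain a nonzero nonnegative pair $(\mu^a,w^a)$, supported in $R_0\cap R_a$ and $T\setminus\{a\}$ respectively, such that

$$\sum_i\mu_ib_i-\sum_vw_{av}(a-v)=\tau h$$

for some real $\tau$. Multiplying by $h^T$ gives $\tau=0$.

Lemma 1.1 now gives $\mu\in\Lambda(T)\subseteq\Lambda(V(h))$, supported in $R_0$, with $\sum_i\mu_ib_i=0$. Hence

$$\varphi(x_\nu)=\sum_i\mu_if_i(x_\nu)=\tfrac12t_\nu^2Q_h(\mu)+o(t_\nu^2).$$

This contradicts (2.6).

For the converse, fix $h\ne0$ and let $J=\{i\in I(x^*)\mid a_i\in V(h)\}$. By affine independence and the implicit function theorem, there is a curve $x(t)=th+o(t)$ with $I(x(t))=J$ for small $t>0$. Also, each $i\in J$ is the only active index at points arbitrarily close to $x(t)$. Thus (2.7) gives $f_i(x(t))\ge\gamma\|x(t)\|^2$ for $i\in J$. Averaging with $\mu\in\Lambda(V(h))$ yields $Q_h(\mu)\ge2\gamma\|h\|^2$. □

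**Example 2.1.** For $x\in R^3$, write $y=x_2+\mathrm{i}x_3$, and let $\zeta=e^{2\pi \mathrm{i}/3}$. Define $a_4=0$ and $a_j^Tx=\mathrm{Re}(\zeta^{-j}y)$ for $j=1,2,3$. Let $j^+$ be the cyclic successor of $j$ in $\{1,2,3\}$, and put

$$f_j(x)=(a_j-a_{j^+})^Tx-\|x\|^2\quad(j=1,2,3),\qquad f_4(x)=\|x\|^2 .$$

We take $x^*=0$ and consider selectors with $q_i(0)=0$ and $\nabla q_i(0)=a_i$.

(a) *Condition* M$(e_1)$ *fails.* All four states are critical. Multiplying (1.7) at $a_j$ by $(a_j+a_{j^+})^T$ shows that the only arc leaving $a_j$ goes to $a_{j^+}$, and that its weight is $\mu_j$. So $S=\{a_1,a_2,a_3\}$ is closed. Its only balanced multiplier is $\mu=(1/3,1/3,1/3)$, and $Q_{e_1}(\mu)=-2$. By Theorem 2.1, the origin is not a local minimizer for any such selectors of class $C^{1,\alpha}$ with $\alpha>1/2$.

(b) *The tests in* [14] *do not detect this.* Take $q_j=a_j^Tx$ for $j\le3$ and $q_4=\|x\|^2$. The directional derivative of $\varphi$ at $0$ is positive off the $x_1$-axis. Along that axis only $f_4$ is active for $x\ne0$, and $\nabla f_4(0)=0$, $\nabla^2f_4=2I$. Thus the necessary condition of [14, Theorem 2.2] holds. So do the hypotheses of the sufficient condition in [14, Theorem 2.3], with all the weight on $f_4$. By (a), the conclusion of the latter theorem fails.

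(c) *The exponent $1/2$ is sharp.* Take

$$q_j(x)=\mathrm{Re}\big((1+\mathrm{i}\|x\|^{1/2})\zeta^{-j}y\big)\quad(j=1,2,3),\qquad q_4(x)=\|x\|^{3/2}.\tag{2.8}$$

Each selector is the sum of $a_i^Tx$ and a function that is homogeneous of degree $3/2$ and smooth away from $0$. Hence it belongs to $C^{1,1/2}$.

Let $0<\rho=\|x\|\le1/10$ and $\theta=\arctan\sqrt\rho<\pi/6$. Suppose that $j\le3$ is active at $x$, and let $\beta=\arg(\zeta^{-j}y)$. Then

$$|y|\sqrt{1+\rho}\ge\rho^{3/2},\qquad|\beta+\theta|\le\pi/3 .$$

Since $1-\zeta^{-1}=\sqrt3e^{\mathrm{i}\pi/6}$, we obtain

$$f_j(x)=\sqrt3\,|y|\cos(\beta+\pi/6)-\rho^2\ge\sqrt3\,|y|\sin\theta-\rho^2\ge\Big(\frac{\sqrt3}{1+\rho}-1\Big)\rho^2\ge\frac{\rho^2}2 .$$

Therefore $\varphi(x)\ge\|x\|^2/2$ near $0$, although M$(e_1)$ fails.

**Example 2.2.** The balance equations (1.8) also matter when $S$ contains every state. In $R^3$, let four selectors vanish at $0$, with gradients $e_2,-e_2,e_3,-e_3$, and let

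$$f_1=x_2+x_3+x_1^2,\quad f_2=-x_2-x_3+x_1^2,\quad f_3=x_3-2x_1^2,\quad f_4=-x_3-2x_1^2 .$$

Take $h=e_1$. The ordinary minimax multiplier $(1/2,1/2,0,0)$ has $Q_h=2>0$.

For a flow, however, (1.7) forces $w_{14}=\mu_1$ and $w_{23}=\mu_2$. It also shows that the outflows from states $3$ and $4$ are at most $\mu_3$ and $\mu_4$. By (1.8), $\mu_3\ge\mu_2$ and $\mu_4\ge\mu_1$. Every balanced multiplier therefore has

$$Q_h(\mu)=2(\mu_1+\mu_2)-4(\mu_3+\mu_4)\le-1 .$$

So the origin is not a local minimizer for any such selectors of class $C^{1,\alpha}$ with $\alpha>1/2$.

**Remark 2.1.** Since $\Lambda(S)$ increases with $S$, only minimal closed sets need to be tested, and these are disjoint. Each relation $a\to v$ is decided by one linear program. Thus at most $k^2$ linear programs decide M$(h)$ for a given $h$.

**Remark 2.2.** For $m=1$ and $C^2$ selectors, we claim no gain in strength over the classical conditions that use $\nabla^2q_i$. Optimality of M$(h)$ is proved only for $m=1$, and the best condition for $\alpha\le1/2$ is not determined here.

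The continuity of $\varphi$ in Theorem 2.3 cannot be omitted. Take $f_{1,2}=x_1^2\pm x_2$, $q_1=x_2+2x_1^2$ and $q_2=0$. Then (2.5) and (2.6) hold at $0$, but $\varphi<0$ on the curve $x_2=-\frac32x_1^2$, $x_1\ne0$.

## 3. Optimality Conditions for Constrained Variable Programming

Let $x^*$ be feasible for (VPII), and let $J(x^*)=\{j\mid c_j(x^*)=0\}$. As in [14], put

$$\psi(x)=\max\{\varphi(x)-\varphi(x^*),\ c_1(x),\dots,c_p(x)\}.\tag{3.1}$$

This is the objective of a problem (VPI) with index set $K\times\{0,1,\dots,p\}$. The index $(i,j)$ has the selector $q_i$. It carries the function $f_i-\varphi(x^*)$ if $j=0$, and $c_j$ otherwise.

For this problem the states are unchanged. A state $a$ is critical if $b_i^Th\le0$ for $i\in R_a$ and $\nabla c_j(x^*)^Th\le0$ for $j\in J(x^*)$. After the repeated copies of each constraint are merged, (1.7) becomes

$$\sum_{i\in R_a}\mu_ib_i+\sum_{j\in J(x^*)}\lambda_{aj}\nabla c_j(x^*)=\sum_vw_{av}(a-v),\qquad\mu_i,\lambda_{aj},w_{av}\ge0 .\tag{3.2}$$

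Arcs and closed sets are now defined by the nonzero solutions of (3.2). Let $\hat\Lambda(S)$ be the set of pairs $(\mu,\lambda)$ with $|\mu|+|\lambda|=1$ that satisfy (3.2) and (1.8) on $S$ for some $w$. Put

$$\hat Q_h(\mu,\lambda)=Q_h(\mu)+\sum_{a,j}\lambda_{aj}\,h^T\nabla^2c_j(x^*)h .$$

**Theorem 3.1.** *Let $x^*$ be a local minimizer of (VPII), and let* (A$_m$) *hold for some $m\ge1$. Then, for every $h\ne0$ and every nonempty closed set $S$ of critical states, there is $(\mu,\lambda)\in\hat\Lambda(S)$ with*

$$\hat Q_h(\mu,\lambda)\ge0 .\tag{3.3}$$

*If the Mangasarian–Fromovitz condition holds for the $c_j$ at $x^*$, then $\mu\ne0$.*

*Proof.* Near $x^*$ we have $\psi\ge0=\psi(x^*)$, so Theorem 2.1 applies to $\psi$. If $\mu=0$, Lemma 1.1(ii) gives $\sum_{a,j}\lambda_{aj}\nabla c_j(x^*)=0$ with $|\lambda|=1$. The Mangasarian–Fromovitz condition excludes this. □

**Theorem 3.2.** *Let the $q_i$ be differentiable at the feasible point $x^*$. Suppose that condition (3.3) of Theorem 3.1 holds for all $h$ and $S$ as stated there, with $a_i=\nabla q_i(x^*)$. Then there are $\omega$ and $\tilde q_i$, satisfying (i) and (ii) of Theorem 2.2, such that $x^*$ is a strict local minimizer of (VPII) with the data $f_i+\omega$, $c_j+\omega$ and $\tilde q_i$.*

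*Proof.* Apply Theorem 2.2 to $\psi$. The selectors constructed there depend only on the value and gradient at $x^*$, so all indices $(i,j)$ with the same $i$ receive the same selector. The new function (3.1) is positive in a punctured neighborhood of $x^*$. Hence every feasible point in that neighborhood has a larger objective value than $x^*$. □

**Theorem 3.3.** *Let the selectors be as in Theorem 2.3, let $\varphi$ be continuous near the feasible point $x^*$, and let (2.5) hold with $\psi$ in place of $\varphi$. Suppose that $\hat Q_h(\mu,\lambda)>0$ for all $h\ne0$ and all $(\mu,\lambda)\in\hat\Lambda(V(h))$. Then (2.7) holds, for some $\gamma>0$, at all feasible $x$ near $x^*$.*

*Proof.* Theorem 2.3 gives $\psi(x)\ge\gamma\|x-x^*\|^2$ near $x^*$. At a feasible point $x\ne x^*$, this positive maximum can be attained only by $\varphi(x)-\varphi(x^*)$. □

**Example 3.1.** Take the functions $f_i$ and the vectors $a_i$ of Example 2.1, with the constraint $c_1(x)=-x_1\le0$. Consider selectors whose Taylor polynomials of degree two at $0$ are

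$$p_i(x)=x_1\,a_i^Tx,\qquad i=1,2,3,4 .$$

First use the selectors $x_1q_i(x)$, with $q_i$ given by (2.8). They belong to $C^{2,1/2}$ and have these Taylor polynomials. For $x_1>0$ they select the same indices as (2.8), and for $x_1=0$ they select all indices. By Example 2.1(c), the origin is a strict local minimizer.

Consequently, these second-order data satisfy every necessary condition that is valid for all $C^2$ problems and depends only on derivatives of order at most two at the point. This includes the second-order Fritz John conditions.

Now take any $C^3$ selectors with the same Taylor polynomials. Then (A$_2$) holds, and $\nabla p_i(e_1)=a_i$. For $h=e_1$, multiplying (3.2) by $h^T$ gives $\lambda=0$. As in Example 2.1(a), the set $\{a_1,a_2,a_3\}$ is closed, and its only balanced multiplier has $\hat Q_h=-2$. Theorem 3.1 shows, from the same second-order data, that the origin is not a local minimizer.
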